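# Hybrid Averaging with Several Fast Phases and Noncommuting Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend multi-frequency averaging to hybrid systems in which several fast phases each trip their own guards. The guards overlap, and to leading order the resets act on the slow state by arbitrary constant orthogonal matrices that preserve the frequencies. Suppose that, almost everywhere, the frequency ratios have nonzero gradients and countably many linear resonances are avoided. Then, for times of order $1/\varepsilon$ and in a frame that follows the resets, executions converge in measure to solutions of one smooth system. That system is obtained by averaging over the phases and over the compact group generated by the resets. The proof rests on a new ergodic theorem, valid at almost every nonresonant point of a $C^2$ curve of frequencies whose ratios have nonzero derivatives. At ergodic frequencies we also obtain a stability test for an invariant torus, which for irreducible resets is the sign of a trace. An example shows that these conclusions can fail at a constant frequency ratio, even the golden ratio.

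## I. Introduction

De, Burden and Koditschek [1] showed that averaging applies to a hybrid oscillator whose reset is far from the identity. They singled out resets with constant orthogonal leading part as the case relevant to locomotion. They left open three extensions: multiple domains, overlapping guards and multiple fast coordinates.

In a machine whose limbs are not phase-locked, all three occur together, and they create a difficulty that has no counterpart with one phase. The slow state is multiplied by a long product of noncommuting matrices, in the order in which a line on a torus crosses the guards. Interchanging two nearly simultaneous events changes this product by an amount of order one. We determine the statistics of these products well enough to prove an averaging theorem for any number of phases.

### A. Relation to Classical Averaging and Earlier Work

For smooth systems, the theorems of Anosov, Kasuga and Neishtadt [2] justify averaging for most initial conditions. Bakhtin [3] treats frequencies that depend on few slow variables. In that setting the fast motion is a linear flow, whose ergodicity is decided by Fourier series.

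Existing hybrid results do not meet the products above. De's thesis, described and extended in [4], treats several phases that are locked to one master phase. The theory of [5], [6] averages the flow and retains the jumps in the averaged system.

Our fast motion is a compact group extension of a linear flow. With two phases and a finite group, it is a flow on a translation surface [7], [8]. Results along curves of parameters are known for surfaces, for example [9]. For connected groups over a one-dimensional section, [10] and [11] treat almost every choice of matrices. With three phases and a finite group, the fast motion includes the polycube flows of Beck, Chen and Yang [12], who prove equidistribution for special families.

Even ergodicity for almost every frequency vector would not suffice here. The frequencies are invariant under the resets. If the resets generate a dense subgroup of $SO(n)$, the frequencies therefore depend on the energy alone, and they lie on a *curve*. We need ergodicity almost everywhere on that curve.

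Our proof uses the Cauchy–Riemann identity of Forni [13] and the angular Fourier calculation of Forni and Moll [14]. The smoothing of bounded invariant functions away from singularities follows [15]. Following an invariant function along a Teichmüller deformation is the strategy of [16], and Lemma 2 is a relative of the plurisubharmonicity of energy [17]. These works concern surfaces. The main new step is Lemma 3, which compares energies in different two-dimensional planes of the torus.

### B. Contributions and Organization

Sec. II-A defines the class of systems and states the averaging theorem (Thm. 1). Sec. II-B proves the ergodic theorem along curves (Thm. 2), and Sec. II-C deduces Thm. 1. Sec. II-D gives the stability test (Thm. 3). None of these results imposes a commutation or genericity condition on the orthogonal matrices. Sec. III treats a model with three limbs. Sec. IV gives the golden-ratio counterexample and describes the limits of the theory.

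## II. Averaging in Multi-Phase Hybrid Systems

### A. Averageable Systems

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The fast phases are $\theta\in\mathbb T^d$ and the slow state is $x\in\mathbb R^n$.

**Definition 1** (multi-phase averageable system). Such a system consists of the following data.

1. Each phase has a finite nonempty set $C_i\subset\mathbb R/\mathbb Z$ of events and a *guard* $\mathcal G_i=\{\theta_i\in C_i\}$. The guards overlap on $\Sigma=\bigcup_{i<j}\Sigma_{ij}$, where $\Sigma_{ij}=\mathcal G_i\cap\mathcal G_j$. They cut $\mathbb T^d$ into boxes, called *domains*. The components of $\mathcal G_i\setminus\Sigma$ are called *faces*.

2. In each domain,
$$\dot\theta=\omega(x)+\varepsilon F_1(\theta,x),\qquad \dot x=\varepsilon F_2(\theta,x).$$
Here $\omega:\mathbb R^n\to(0,\infty)^d$ is $C^2$. The maps $F_1,F_2$ are $C^1$ up to the boundary of each domain and may jump across faces.

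3. On crossing a face $q$, the phases are unchanged modulo one and
$$x\mapsto S_q\big(x+\varepsilon r_q(\theta,x)\big).$$
Here $S_q\in O(n)$ is constant and $r_q$ is $C^1$ up to the boundary of $q$. Guards reached simultaneously are crossed one at a time, in any order.

4. For every face $q$, $\omega(S_qx)=\omega(x)$.

**Remark 1** (Coordinates on different domains). Choose a spanning tree in the graph whose vertices are the domains and whose edges are the faces. Orthogonal changes of $x$ in the individual domains make $S_q=I$ on this tree, without changing $\omega$. We assume this has been done.

The *holonomy* of a path in $\mathbb T^d\setminus\Sigma$ is the ordered product of the matrices $S_q$ of the faces it crosses, with inverses for backward crossings. It is invariant under homotopies that avoid $\Sigma$ and keep the ends in their domains. The *reset group* $G\subset O(n)$ is the closed group generated by the $S_q$. By Remark 1, the holonomies of loops are dense in $G$. We write $dg$ for Haar probability measure.

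Along an execution, define the *frame* $g(t)\in G$ by $g(0)=I$ and $g\mapsto S_qg$ at each crossing. Then $z=g^{-1}x$ is slow:
$$\dot z=\varepsilon g^{-1}F_2(\theta,gz),\qquad z\mapsto z+\varepsilon g^{-1}r_q(\theta,gz),\tag{1}$$
where the jump uses the frame before the crossing. Define
$$f(x)=\int_{\mathbb T^d}F_2(\theta,x)\,d\theta+\sum_i\omega_i(x)\sum_{q\subset\mathcal G_i}\int_q r_q(\theta,x)\,d\theta,$$
$$\bar f(z)=\int_G g^{-1}f(gz)\,dg.\tag{2}$$
The *averaged system* is $\bar z'=\bar f(\bar z)$. It is $G$-equivariant.

**Definition 2** (resonant and ergodic frequencies). Let $\mathcal K$ be the set of $k\in\mathbb R^d$ for which some continuous character $\chi$ of $G$ satisfies
$$\chi(\text{holonomy of }\ell)=e^{2\pi i\,k\cdot[\ell]}$$
for every loop $\ell$. Here $[\ell]\in\mathbb Z^d$ is the winding vector. The set $\mathcal K$ is a countable group containing $\mathbb Z^d$. A vector $\Omega\in(0,\infty)^d$ is *resonant* if $k\cdot\Omega=0$ for some $k\in\mathcal K\setminus\{0\}$.

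The *frozen flow* on $\mathbb T^d\times G$ is $\dot\theta=\Omega$, with $g\mapsto S_qg$ at crossings. It is defined almost everywhere and preserves $d\theta\,dg$. We call $\Omega$ *ergodic* if this flow is ergodic.

**Theorem 1** (Averaging with several phases). *Consider a system as in Def. 1. Let $X_0\subset\mathbb R^n$ be compact, and suppose the averaged solutions with $\bar z(0)=x(0)\in X_0$ exist on $[0,T]$. Fix $\eta>0$.*

*(a) Suppose that for almost every $x$:*

- *(A1) $\nabla(\omega_i/\omega_j)(x)\ne0$ for all $i\ne j$;*
- *(A2) $\omega(x)$ is not resonant.*

*Then, outside a set of initial conditions in $\mathbb T^d\times X_0$ whose measure tends to zero with $\varepsilon$, the execution exists and satisfies*
$$|x(t)-g(t)\bar z(\varepsilon t)|\le\eta\qquad(0\le t\le T/\varepsilon).\tag{3}$$

*(b) If instead $\omega$ is a constant ergodic vector, then for small $\varepsilon$, (3) holds for every execution starting in $\mathbb T^d\times X_0$.*

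**Remark 2** (Checking the hypotheses). Suppose $\omega$ is real analytic and its components are linearly independent functions. Then (A1) and (A2) hold whatever the resets, because a nonzero analytic function vanishes only on a null set. Also, the frame drops out of (3) when one observes a $G$-invariant quantity, such as the energy $|x|^2$.

### B. Ergodicity Along Curves of Frequencies

**Theorem 2** (Ergodicity along curves). *Fix any guards and orthogonal matrices $S_q$ as above, and let $\gamma$ be a $C^2$ curve in $(0,\infty)^d$. For almost every $s$ such that $\gamma(s)$ is not resonant and $(\gamma_i/\gamma_j)'(s)\neq0$ for all $i\ne j$, the vector $\gamma(s)$ is ergodic.*

It suffices to work on a compact interval $J$ on which none of the minors $\gamma_i\gamma_j'-\gamma_j\gamma_i'$ vanishes. We will construct a function $m$ on the part of the upper half-plane above $J$. Failure of ergodicity at a nonresonant $\gamma(s)$ forces $m(s+iy)\to0$ as $y\to0$. On the other hand, $1/m$ is nearly superharmonic, and so it cannot blow up on a set of positive measure.

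Let $N$ be the closure of the set of holonomies of loops with zero winding vector. It is a normal subgroup of $G$, and $G/N$ is abelian. Fix a finite-dimensional real orthogonal representation $V$ of $G$ in which **$N$ fixes no nonzero vector**.

Gluing copies of $V$ across the faces by the $S_q$ gives a flat bundle over $\mathbb T^d\setminus\Sigma$. On a convex set that avoids $\Sigma$, its sections are ordinary $V$-valued functions. This defines smoothness and directional derivatives $\partial_v$. Norms and inner products of sections are those of $L^2$.

Let $T_vu(\theta)$ be $u(\theta+v)$ transported back along the segment from $\theta$ to $\theta+v$. For fixed $v$, almost every such segment has a neighborhood disjoint from $\Sigma$. Thus $T_v$ is an isometry of $L^2$, and $\partial_vu=0$ distributionally on $\mathbb T^d\setminus\Sigma$ if and only if $T_{tv}u=u$ for all $t$. Smooth sections vanishing near $\Sigma$ are dense, so $T_v\to I$ strongly as $v\to0$. For such sections, integration by parts gives
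$$\langle\partial_au,\partial_bu'\rangle=\langle\partial_bu,\partial_au'\rangle.\tag{4}$$

**Lemma 1** (No section is parallel along a plane). *Suppose $a\in\mathbb R^d$ has rationally independent coordinates and all $2\times2$ minors of $(a,b)$ are nonzero. If $u\in L^2$ and $\partial_au=\partial_bu=0$, then $u=0$.*

*Proof.* Lift everything to $\mathbb R^d$ and let $P=\operatorname{span}(a,b)$. Each plane $\theta+P$ meets $\Sigma$ in a discrete set, so the *leaf* $(\theta+P)\setminus\Sigma$ is connected. Let $V_\theta$ be the subspace of the fiber fixed by the holonomies of all loops in this leaf based at $\theta$.

Finitely many polygonal loops determine $V_\theta$, and their small translates still avoid $\Sigma$. Hence, in a local trivialization, $V_{\theta'}\subset V_\theta$ for $\theta'$ near $\theta$. The set where $\dim V_\theta$ is smallest is therefore open. It is also nonempty, periodic and a union of leaves. Every leaf is dense modulo $\mathbb Z^d$, so this set is all of $\mathbb R^d\setminus\Sigma$. Thus the $V_\theta$ form a parallel subbundle.

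By general position, $\pi_1(\mathbb R^d\setminus\Sigma)$ is generated by conjugates of small loops around points lying on exactly two guards. Each small loop can be taken inside a leaf, so it acts trivially on the subbundle. It follows that $N$ fixes $V_\theta$, whence $V_\theta=0$.

Finally, $T_vu=u$ for each $v\in P$. For almost every $\theta'$ near $\theta$, the value $u(\theta')$ is therefore fixed by the translates of the polygonal loops that determine $V_\theta$. So it is zero. ∎

Let $\mathcal A$ be the convex set of smooth sections that vanish near $\Sigma$ and satisfy $|u|\le1$. Fix a smooth section $h$ vanishing near $\Sigma$, and put $p(u)=(1-\langle h,u\rangle)_+$. For a $d\times2$ matrix $A=(a,b)$, write $\nabla_Au=(\partial_au,\partial_bu)$ and define
$$\mu(A)=\inf_{u\in\mathcal A}\big(\|\nabla_Au\|^2+p(u)^2\big)^{1/2}.\tag{5}$$
By mollification, replacing "smooth" with "Lipschitz" in $\mathcal A$ does not change $\mu$. The function $\mu$ is upper semicontinuous, and
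$$\mu(AM)\le\|M\|\,\mu(A)\qquad(M\in SL_2(\mathbb R)).\tag{6}$$

For $\operatorname{Im}\zeta>0$, put
$$A_\zeta=\Big(\frac{a+b\operatorname{Re}\zeta}{\sqrt{\operatorname{Im}\zeta}},\ b\sqrt{\operatorname{Im}\zeta}\Big).$$
By (6), $\mu(A_\zeta)$ is continuous in $\zeta$. We will use the random point
$$\zeta=i\,\frac{1-w}{1+w},\qquad w=\tfrac12e^{i\phi},\qquad\phi\text{ uniform on }[0,2\pi).\tag{7}$$
It satisfies $|\zeta|\le3$ and $\operatorname{Im}\zeta=\frac34|1+w|^{-2}\ge\frac13$.

**Lemma 2** (Mean value inequality). *With $\zeta$ as in (7) and $1/0=\infty$, we have $\mathbb E\,\mu(A_\zeta)^{-1}\le\mu(A)^{-1}$.*

*Proof.* Put $\partial_\pm=\partial_a\pm i\partial_b$. For real $u$,
$$|\nabla_{A_\zeta}u|^2=\frac{|\partial_au+\zeta\partial_bu|^2}{\operatorname{Im}\zeta}=\tfrac43|\partial_+u+w\partial_-u|^2.$$
Let $\phi\mapsto u_\phi$ be a step function whose values are real smooth sections vanishing near $\Sigma$. Let $\hat u_k$ be its Fourier coefficients. By (4), $\|\partial_+\hat u_k\|=\|\partial_-\hat u_k\|=:\alpha_k$. Parseval's identity gives
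$$\mathbb E\|\nabla_{A_\zeta}u_\phi\|^2=\tfrac43\sum_k\|\partial_+\hat u_k+\tfrac12\partial_-\hat u_{k-1}\|^2\ge\tfrac43\sum_k(\alpha_k-\tfrac12\alpha_{k-1})^2.$$
The $\alpha_k$ are bounded, so $\alpha_0=\sum_{j\ge0}2^{-j}(\alpha_{-j}-\frac12\alpha_{-j-1})$. By Cauchy–Schwarz,
$$\|\nabla_A\mathbb Eu_\phi\|^2=\alpha_0^2\le\mathbb E\|\nabla_{A_\zeta}u_\phi\|^2.\tag{8}$$

Given $\delta>0$, continuity lets us choose step functions $u_\phi\in\mathcal A$ and $\nu_\phi>0$ with
$$\|\nabla_{A_\zeta}u_\phi\|^2+p(u_\phi)^2\le\nu_\phi^2,\qquad\nu_\phi\le\mu(A_\zeta)+\delta.$$
Put $c=\mathbb E\nu_\phi^{-1}$ and $u=c^{-1}\mathbb E(u_\phi/\nu_\phi)\in\mathcal A$. Apply (8) to $u_\phi/\nu_\phi$ and use the convexity of $p$:
$$\|\nabla_Au\|^2+p(u)^2\le c^{-2}\,\mathbb E\frac{\|\nabla_{A_\zeta}u_\phi\|^2+p(u_\phi)^2}{\nu_\phi^2}\le c^{-2}.$$
Thus $\mathbb E(\mu(A_\zeta)+\delta)^{-1}\le c\le\mu(A)^{-1}$. Let $\delta\to0$. ∎

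For $\tau=s+iy$ with $s\in J$ and $y>0$, define
$$A(\tau)=\big(y^{-1/2}\gamma(s),\ y^{1/2}\gamma'(s)\big),\qquad m(\tau)=\mu(A(\tau)).$$
Suppose $\zeta$ ranges over a compact subset of the upper half-plane, and $\tau'=s+y\zeta$ has real part in $J$. Taylor's formula gives a constant $\Lambda$ such that
$$\|A(\tau)_\zeta-A(\tau')\|\le\Lambda(\operatorname{Im}\tau')^{3/2}.\tag{9}$$
If $\gamma$ were affine, the left side would vanish and Lemma 2 would apply directly to $1/m$. In general the two matrices span different planes, and (5) controls no derivative transverse to its own plane. The next lemma, proved in the Appendix, overcomes this.

**Lemma 3** (Tilting the plane). *For all $\Lambda,\kappa>0$ there is $y_*>0$ with the following property. If $s\in J$, $0<y\le y_*$, $y^{1/3}\le\eta\le1$ and $\|A'-A(s+iy)\|\le\Lambda y^{3/2}$, then*
$$\mu(A')\le(1+\eta)\,m(s+iy)+\kappa\sqrt y/\eta.$$

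Let $B$ be the Borel set of $s\in J$ for which $m(s+iy)\to0$ as $y\to0$.

**Lemma 4** (Boundary behavior).

*(a) If some section satisfies $|u|\le1$, $\partial_{\gamma(s)}u=0$ and $\langle h,u\rangle\ge1$, then $s\in B$.*

*(b) If $s\in B$ and $R>0$, then $m(s'+iy)\to0$ as $y\to0$, uniformly over $s'\in J$ with $|s'-s|\le Ry$.*

*(c) If $\gamma(s)$ has rationally independent coordinates, then $\liminf_{y\to0}m(s+iy)/\sqrt y>0$.*

*Proof.* Let $A=A(s+iy)$ with $y\le1$. For a pair $\alpha=\{i,j\}$, let $A^\alpha$ consist of the rows $i,j$ of $A$. Its determinant is independent of $y$ and bounded away from zero, and
$$\|(A^\alpha)^{-1}\|\le Cy^{-1/2},\qquad\|A(A^\alpha)^{-1}\|\le C.\tag{10}$$
Define $D_\alpha(\theta)=\min\{|e|:e\in\mathbb R^2,\ \theta-Ae\in\Sigma_\alpha\}$. It depends only on $\theta_i,\theta_j$, and
$$|D_\alpha(\theta+Ae+v)-D_\alpha(\theta)|\le|e|+Cy^{-1/2}|v|,\qquad\operatorname{vol}\{D_\alpha\le t\}\le Ct^2.\tag{11}$$

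(a) Fix a small $t>0$, let $D=\min_\alpha D_\alpha$, and put
$$\xi=\min\Big(1,\frac{\log_+(D/t^2)}{\log(1/t)}\Big).$$
By (11), $\|\nabla_A\xi\|^2\le C/\log(1/t)$ and $\operatorname{vol}\{\xi<1\}\le Ct^2$. Moreover, the support of $\xi$ has Euclidean distance at least $2\delta:=t^2\sqrt y/C$ from $\Sigma$.

Let $\varphi_\delta$ be a standard mollifier of radius $\delta$, and put $u^\delta=\int\varphi_\delta(v)T_vu\,dv$. Near the support of $\xi$, this section is smooth and $\partial_{\gamma(s)}u^\delta=0$. Hence
$$\|\xi\nabla_Au^\delta\|\le C\frac{\sqrt y}{\delta}\sup_{|v|\le\delta}\|T_vu-u\|\longrightarrow0\qquad(y\to0).$$
Using $\xi u^\delta$ in (5) gives $\limsup_{y\to0}m(s+iy)\le C(\log(1/t))^{-1/2}+Ct^2$. Let $t\to0$.

(b) Take $\zeta=(s-s')/y+i$. By (6), (9) and Lemma 3 with $\eta=\kappa=1$, for small $y$,
$$m(s'+iy)\le C_R\,\mu\big(A(s'+iy)_\zeta\big)\le C_R\big(2m(s+iy)+\sqrt y\big).$$

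(c) Otherwise there are $u_k\in\mathcal A$ for which $\|\partial_{\gamma(s)}u_k\|$, $\|\partial_{\gamma'(s)}u_k\|$ and $p(u_k)$ all tend to zero. A weak limit has $\langle h,u\rangle\ge1$, contradicting Lemma 1. ∎

*Proof of Theorem 2.* We first show that
$$\{s\in B:\gamma(s)\text{ has rationally independent coordinates}\}\ \text{ is null.}\tag{12}$$
If not, this set contains a density point $s_0$ of $B$ in the interior of $J$. By Lemma 4(c), there is $c_0>0$ with $m(s_0+iy)\ge c_0\sqrt y$ for small $y$.

*A random walk.* Start at $\tau_0=s_0+iy_0$, with $y_0$ small. Define $\tau_k=s_k+iy_k$ by
$$\tau_{k+1}=s_k+y_k\zeta_k,$$
where the $\zeta_k$ are independent copies of (7). The mean value property gives $\mathbb E\operatorname{Im}\zeta=1$, so $\lambda:=\mathbb E\sqrt{\operatorname{Im}\zeta}<1$. The sequence $\lambda^{-k}\sqrt{y_k}$ is a positive martingale. It is almost surely bounded, so $\tau_k$ converges to a real point $s_\infty$. By the maximal inequality, the events
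$$\mathcal E_k=\{\sqrt{y_j}\le4\lambda^j\sqrt{y_0}\ \text{ for all }j\le k\}$$
have an intersection $\mathcal E_\infty$ of probability at least $3/4$.

Bounded harmonic functions of $\tau_k$ are martingales. Thus, given $\tau_k$, the law of $s_\infty$ is the Poisson kernel at $\tau_k$. In other words, $(s_\infty-s_k)/y_k$ has the standard Cauchy distribution for every $k$. Since $s_0$ is a density point, $\mathbb P(s_\infty\in B)\ge3/4$ for small $y_0$.

*An upper bound.* Put
$$H_*=\frac8{c_0\sqrt{y_0}},\qquad H=\min(H_*,1/m),$$
so that $H(\tau_0)\le H_*/8$. Let $\eta_k=\eta_0\lambda^{k/2}$, with $\eta_0>0$ chosen so that $\prod_k(1+2\eta_k)\le2$. Let $\kappa=c_0\eta_0^2/56$. These choices, and the constant $\Lambda$ in (9), do not depend on $y_0$.

On $\mathcal E_k$ we have $\sqrt{y_{k+1}}\le7\lambda^k\sqrt{y_0}$ and $|s_{k+1}-s_0|\le Cy_0$. For small $y_0$, it follows for all $k$ that on $\mathcal E_k$,
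$$s_{k+1}\in J,\qquad y_{k+1}\le y_*,\qquad y_{k+1}^{1/3}\le\eta_k,\qquad\kappa\sqrt{y_{k+1}}/\eta_k\le\eta_k/H_*.$$
By (9) and Lemma 3,
$$\mu\big(A(\tau_k)_{\zeta_k}\big)\le(1+\eta_k)m(\tau_{k+1})+\frac{\eta_k}{H_*}\le\frac{1+2\eta_k}{H(\tau_{k+1})}.$$
Lemma 2 and the bound $H\le H_*$ now give, on $\mathcal E_k$,
$$\mathbb E[H(\tau_{k+1})\mid\tau_0,\dots,\tau_k]\le(1+2\eta_k)H(\tau_k).$$
By induction, $\mathbb E[H(\tau_k)\mathbf 1_{\mathcal E_k}]\le2H(\tau_0)\le H_*/4$.

*A lower bound.* The event $\mathcal E_\infty\cap\{s_\infty\in B\}$ has probability at least $1/2$. The variables $(s_\infty-s_k)/y_k$ are tight, so Lemma 4(b) shows that $H(\tau_k)\to H_*$ in probability on this event. Hence $\liminf_k\mathbb E[H(\tau_k)\mathbf 1_{\mathcal E_k}]\ge H_*/2$. This contradiction proves (12).

*Conclusion.* Since $N$ is normal, an irreducible unitary representation $\pi$ of $G$ either is trivial on $N$ or has no nonzero $N$-fixed vector. Apply (12) to each of the countably many representations of the second kind, regarded as real representations. For each one, let $h$ range over a countable $L^2$-dense set. Take $s$ outside the resulting null sets, with $\Omega=\gamma(s)$ not resonant.

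If $u\ne0$ were an $L^2$ section with $\partial_\Omega u=0$, then $u/\max(1,|u|)$ would satisfy the hypotheses of Lemma 4(a) for one of the chosen $h$. So no such section exists.

Let $U\in L^2(\mathbb T^d\times G)$ be invariant under the frozen flow. For $\pi$ of the second kind and any vector $v$, the section
$$u(\theta)=\int_GU(\theta,g)\pi(g)v\,dg$$
satisfies $T_{t\Omega}u=u$, and so vanishes. By the Peter–Weyl theorem, $U$ is a function on $\mathbb T^d\times G/N$.

Lift the domains to $\mathbb R^d$ along the spanning tree, and let $\tilde\theta$ be the lift of $\theta$. Modulo $N$, the holonomy of a loop depends only on its winding vector. Each character $\chi$ of $G/N$ therefore corresponds to exactly one coset of $\mathbb Z^d$ in $\mathcal K$. The functions
$$\chi(g)e^{2\pi i\,k\cdot\tilde\theta},\qquad k\in\mathcal K,$$
thus form an orthonormal basis of $L^2(\mathbb T^d\times G/N)$. They do not jump at crossings, and the flow multiplies them by $e^{2\pi it\,k\cdot\Omega}$. As $\Omega$ is not resonant, $U$ is constant. ∎

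### C. From Ergodicity to Averaging

The next lemma adapts Furstenberg's argument for unique ergodicity of group extensions [18]. It shows that the order chosen at overlapping guards does not affect averages.

**Lemma 5** (Equidistribution of perturbed paths). *Let $\Omega$ be ergodic. Let $\theta_k:[0,L_k]\to\mathbb T^d$ be Lipschitz paths with $L_k\to\infty$ and $\|\dot\theta_k-\Omega\|_\infty\to0$. Let $g_k$ be their frames, with simultaneous crossings taken in any order. If $\psi(\theta,g)$ is continuous up to the boundary of each domain, then*
$$\frac1{L_k}\int_0^{L_k}\psi(\theta_k,g_k)\,dt\to\int_{\mathbb T^d}\int_G\psi\,dg\,d\theta.$$
*For each face $q\subset\mathcal G_i$, with values taken just before crossing,*
$$\frac1{L_k}\sum_{\text{crossings of }q}\psi(\theta_k,g_k)\to\Omega_i\int_q\int_G\psi\,dg\,d\theta.$$

*Proof.* Let $\nu$ be a weak limit of the normalized occupation measures. Its projection to $\mathbb T^d$ is invariant under an irrational linear flow, so it is Lebesgue measure.

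Fix $t>0$. The set of $\theta$ for which $\theta+[0,t]\Omega$ meets $\Sigma$ or has an end on a guard is closed and null. Off this set, the frozen time-$t$ map is continuous. If a piece of $\theta_k$ of duration $t$ starts at least a fixed distance from this set, then for large $k$ it has the same holonomy as the straight segment. Hence $\nu$ is invariant under the frozen flow.

The right translates of $\nu$ by $G$ are also invariant, and their Haar average is $d\theta\,dg$. By ergodicity, almost all of them equal $d\theta\,dg$, and therefore so does $\nu$. This proves the first limit.

For the second, apply the first to $\psi/\delta$ on the slab of thickness $\delta$ in front of $q$. A passage that avoids the sides of the slab lasts $\delta(1/\Omega_i+o(1))$. It contributes $\psi/\Omega_i$ at its crossing, up to an error that vanishes as $k\to\infty$ and then $\delta\to0$.

Every other passage contributes $O(1)$ and, apart from the two ends of the path, spends time at least $\delta$ within $C\delta$ of $\Sigma$. That neighborhood has volume $O(\delta^2)$. So there are $O(\delta L_k)$ such passages for large $k$. Let $k\to\infty$ and then $\delta\to0$. ∎

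*Proof of Theorem 1.* Multiply $F_1,F_2,r_q$ by a smooth radial cutoff that equals one on a ball containing the $(\eta+1)$-neighborhood of the averaged trajectories. It suffices to prove (3) for this modified system. For small $\varepsilon$, its executions from $X_0$ exist for all time and stay in a fixed invariant ball $X$. They have a bounded number of crossings per unit time.

*Almost every $\omega(x)$ is ergodic in case (a).* The ergodic vectors form a Borel set, by the mean ergodic theorem applied to a countable dense set of functions. Near a point where (A1) holds, there is a direction along which every $\omega_i/\omega_j$ has nonzero derivative. Apply Thm. 2 to the lines in that direction, and use (A2) and Fubini's theorem.

*Volume is distorted by a bounded factor.* For small $\varepsilon$ the resets are diffeomorphisms. Initial conditions that reach $\Sigma$ lie in countably many Lipschitz images of sets of codimension one. Away from them the evolution is injective and piecewise $C^1$. The vector field has divergence $O(\varepsilon)$. A crossing of $q\subset\mathcal G_i$ multiplies volume by
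$$|\det(I+\varepsilon D_xr_q)|\;\frac{\dot\theta_i^+}{\dot\theta_i^-}=1+O(\varepsilon),$$
where we used $\omega\circ S_q=\omega$. Hence, for $t\le T/\varepsilon$, the image of Lebesgue measure on $\mathbb T^d\times X$ has density bounded independently of $\varepsilon$.

*One block.* Put $L=\varepsilon^{-1/2}$. For an execution starting at $(\theta,x)$, define
$$\Delta_\varepsilon(\theta,x)=\Big|\frac{z(L)-x}{\varepsilon L}-\bar f(x)\Big|.$$
This quantity is bounded. On $[0,L]$ we have $z=x+O(\sqrt\varepsilon)$, and hence $\dot\theta=\omega(x)+O(\sqrt\varepsilon)$. By (1), (2) and Lemma 5, $\Delta_\varepsilon(\theta,x)\to0$ whenever $\omega(x)$ is ergodic. In case (a), this gives $\int\Delta_\varepsilon\,d\theta\,dx\to0$. In case (b), the lemma applies to any sequence of executions with $\varepsilon_k\to0$ and $x_k\to x$, so the convergence is uniform.

*Summing the blocks.* Let $z_j=z(jL)$. By equivariance of $\bar f$,
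$$|z_{j+1}-z_j-\varepsilon L\bar f(z_j)|=\varepsilon L\,\Delta_\varepsilon\big(\theta(jL),x(jL)\big).$$
Thus $(z_j)$ is a perturbed Euler scheme with step $\sqrt\varepsilon$ for the Lipschitz field $\bar f$. The discrete Gronwall inequality gives
$$\sup_{t\le T/\varepsilon}|z(t)-\bar z(\varepsilon t)|\le C\sqrt\varepsilon+C\varepsilon L\sum_{jL\le T/\varepsilon}\Delta_\varepsilon\big(\theta(jL),x(jL)\big).$$
In case (b), the right side tends to zero uniformly. In case (a), the density bound shows that its integral over initial conditions is at most $C\sqrt\varepsilon+C\int\Delta_\varepsilon\to0$. Markov's inequality finishes the proof. ∎

**Remark 3** (Polycubes). A connected polycube translation manifold [12] is described by one domain and $d$ permutation matrices. Here $G$ is finite, so $\mathcal K\subset\mathbb Q^d$. Take an analytic curve of directions in $(0,\infty)^d$ that lies in no hyperplane through the origin. By Thm. 2 and Lemma 5, for almost every direction on it, every nonsingular half-infinite geodesic is uniformly distributed.

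### D. Stability of an Invariant Torus

**Theorem 3** (Stability test). *In a system as in Def. 1, suppose $F_2(\theta,0)=0$, $r_q(\theta,0)=0$ and $\omega(0)$ is ergodic. Put*
$$W=Df(0),\qquad\overline W=\int_Gg^{-1}Wg\,dg.$$

*(a) If $\overline W$ is Hurwitz, there are $c,C>0$ such that, for small $\varepsilon$ and $|x(0)|$, every execution satisfies $|x(t)|\le Ce^{-c\varepsilon t}|x(0)|$ for all $t\ge0$.*

*(b) If $\overline W$ has an eigenvalue with positive real part, the torus $\{x=0\}$ is unstable for all small $\varepsilon>0$.*

*(c) If $G$ acts irreducibly on $\mathbb R^n$, these two cases are $\operatorname{tr}W<0$ and $\operatorname{tr}W>0$, respectively.*

*Proof.* Consider executions with $\varepsilon_k\to0$ and initial states $x_k\to0$ such that $x_k/|x_k|\to v$. Over one block, $|z-x_k|\le C\sqrt{\varepsilon_k}|x_k|$. Hence $F_2(\theta,gz)/|x_k|\to D_xF_2(\theta,0)gv$ uniformly, and likewise for $r_q$. By Lemma 5 and compactness of the unit sphere, for each $\eta>0$ there is $\delta>0$ such that
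$$|z_{j+1}-z_j-\sqrt\varepsilon\,\overline Wz_j|\le\eta\sqrt\varepsilon\,|z_j|\qquad\text{if }\varepsilon,|z_j|\le\delta.$$

In case (a), choose $Q\succ0$ with $Q\overline W+\overline W^TQ=-I$. For small $\eta$ and $\varepsilon$, each block multiplies $z^TQz$ by at most $1-c\sqrt\varepsilon$. This gives the bound.

In case (b), choose $a>0$ smaller than every positive real part of an eigenvalue. Then $\overline W-aI$ is hyperbolic with a nontrivial unstable subspace. So there is a symmetric $Q$, positive on some vector, with $Q\overline W+\overline W^TQ\succ2aQ$. A positive value of $z^TQz$ grows by at least the factor $1+2a\sqrt\varepsilon$ per block, until $|z|$ exceeds $\delta$.

In case (c), $\overline W+\overline W^T$ is symmetric and commutes with $G$, so it equals $(2\operatorname{tr}W/n)I$. Every eigenvalue of $\overline W$ then has real part $\operatorname{tr}W/n$. ∎

Part (c) is a deterministic counterpart of the trace criterion for stabilization by noise [19]. By Thm. 2, ergodicity of $\omega(0)$ can be secured by tuning a single parameter. It holds for almost every parameter value whenever $\omega(0)$ traces an analytic curve lying in no hyperplane through the origin.

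## III. Application: Energy Regulation with Three Limbs

Consider an idealized body with velocity $x\in\mathbb R^3$ and energy $E=|x|^2$. Three limbs cycle at frequencies
$$\omega_i=\sqrt{1+c_iE},$$
where the $c_i>0$ are distinct. Once per cycle, limb $i$ causes a nearly elastic impact with unit normal $n_i$:
$$x\mapsto x-(2-\varepsilon b_i)(n_i\cdot x)n_i,\qquad b_i>0.$$
A single actuator supplies negative damping along a unit vector $n_0$:
$$\dot x=\varepsilon k(n_0\cdot x)n_0.$$
This is a system as in Def. 1, with $S_i=I-2n_in_i^T$ and $r_i=-b_i(n_i\cdot x)n_i$. Its mean drift is
$$f(x)=\Big(kn_0n_0^T-\sum_ib_i\omega_in_in_i^T\Big)x.$$

Assume $n_1,n_2,n_3$ are linearly independent and pairwise non-orthogonal. A subspace invariant under $S_i$ either contains $n_i$ or is orthogonal to it, so $G$ is irreducible. Haar averaging therefore replaces the symmetric matrix above by one third of its trace. The averaged energy obeys
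$$\bar E'=\frac23\Big(k-\sum_ib_i\sqrt{1+c_i\bar E}\Big)\bar E.\tag{13}$$

The $\omega_i$ are analytic. They are linearly independent because they have distinct branch points as functions of $E$. By Remark 2 and Thm. 1(a), $E(t)-\bar E(\varepsilon t)\to0$ in measure, uniformly on $[0,T/\varepsilon]$ for each $T$.

If $k>\sum_ib_i$, then (13) has a unique positive equilibrium, which attracts all its positive solutions. On these time scales, one actuator thus regulates the energy of all three degrees of freedom, by a law independent of $n_0$ and of the impact normals. The frequencies in this model lie on a curve in $\mathbb R^3$, so a statement about almost every frequency vector would give no information about it.

## IV. Conclusions and Future Work

Under (A1) and (A2), a system as in Def. 1 reduces on the slow time scale to the smooth equivariant system (2). We close with the limits of this result.

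*1) Nonresonance alone is not enough.* In classical averaging with constant frequencies, rational independence suffices. Here even the golden ratio can fail. The construction uses the six-cycle of the Fibonacci trace map [20].

**Proposition 4** (Failure at the golden ratio). *Let $d=2$, $C_1=C_2=\{0\}$ and $\omega\equiv\Omega=(1,(\sqrt5-1)/2)$. Let $F_1=0$, $r_q=0$ and $F_2=Wx$, where $W=\operatorname{diag}(-1,-1,1)$. There are $S_1,S_2$ with $G=SO(3)$ such that every execution avoiding $\Sigma$ satisfies*
$$|x(t)|^2\ge e^{\varepsilon t}\,x(0)^TWx(0)\qquad(t\ge0).$$

Here $\mathcal K=\mathbb Z^2$, so $\Omega$ is not resonant, and the averaged system is $\bar z'=-\bar z/3$. Thus (A1) cannot be deleted from Thm. 1(a), and ergodicity cannot be replaced by a Diophantine condition in Thm. 3.

*Proof.* The orbit leaving the origin crosses the guards in the order of the Fibonacci word [21]. This word is the limit of $w_0=2$, $w_1=1$, $w_{k+1}=w_kw_{k-1}$. By induction, each prefix is a concatenation of distinct $w_k$. The holonomies of the $w_k$ satisfy $M_0=S_2$, $M_1=S_1$ and $M_{k+1}=M_{k-1}M_k$.

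Lift to $SU(2)$, viewed as the unit quaternions. The recursion is the diffeomorphism $\Psi(P,Q)=(Q,PQ)$. On the traces $(\operatorname{tr}P,\operatorname{tr}Q,\operatorname{tr}PQ)$ it induces
$$(a,b,c)\mapsto(b,c,bc-a).$$
The sixth iterate of this map fixes every point $(0,0,c)$. Its derivative at $(0,0,1)$ is
$$\begin{pmatrix}2&-1&0\\-1&1&0\\0&0&1\end{pmatrix},$$
which has the eigenvalue $(3-\sqrt5)/2<1$.

The pair $(\mathbf i,\,-\frac12\mathbf i+\frac{\sqrt3}2\mathbf j)$ has traces $(0,0,1)$. It generates a finite group, whose image $\mathcal D\subset SO(3)$ preserves the third coordinate axis. The pair is therefore fixed by some power $\Psi^{6l}$. The projection to traces is a submersion there, since the two imaginary parts are not parallel. Hence $D\Psi^{6l}$ has an eigenvalue of modulus less than one.

By the stable manifold theorem [22], some other pair converges exponentially to this fixed point under $\Psi^{6l}$. Take a sufficiently late iterate of it to define $(S_2,S_1)$, so that
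$$\sum_{k\ge0}\operatorname{dist}(M_k,\mathcal D)\le\tfrac18$$
in operator norm, $S_1$ and $S_2$ do not commute, and the third trace is nonzero.

The new pair is not periodic under $\Psi$, so $G$ is infinite. If $G\neq SO(3)$, it preserves an axis. Then two of $M_0,M_1,M_2$ are half-turns, so the traces are $(0,0,c)$. Convergence forces $c=1$. But two half-turns whose product has order three generate a finite group. Hence $G=SO(3)$.

The holonomy of every prefix lies within $1/8$ of $\mathcal D$. The orbit from the origin is dense, so every orbit segment avoiding $\Sigma$ has the same itinerary as a piece of it. Its holonomy $g$ therefore lies within $1/4$ of $\mathcal D$. Since $W$ commutes with $\mathcal D$, we get $\|g^{-1}Wg-W\|\le1/2$. Thus
$$\frac d{dt}\,z^TWz=2\varepsilon\,z^TWg^{-1}Wgz\ge\varepsilon|z|^2\ge\varepsilon\,z^TWz,$$
which gives the claim. ∎

*2) Rates.* Thm. 1 gives no rate of convergence, in contrast with the explicit orders in $\varepsilon$ obtained for one phase in [1]. A rate would require a quantitative form of Thm. 2.

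*3) More general resets and locked gaits.* We have assumed that the guards depend only on the phases, and that the resets preserve the phases and, to leading order, the frequencies. Constancy of the $S_q$ makes the bundle flat, which is what gives (4). Phase-locked gaits are resonant and belong to the setting of [1], [4]. Describing capture into such a gait would connect that theory with the present one.

## Appendix: Proof of Lemma 3

Let $A=A(s+iy)$ and $u\in\mathcal A$. We will smooth $u$ in all directions at scale $\delta$, while nearly preserving $\|\nabla_Au\|$. Ordinary translations move $\Sigma$, so near each $\Sigma_\alpha$ we correct them by a displacement within the plane of $A$. Where two corrections conflict, we cut the section off.

Set
$$\delta=Ky,\qquad\rho=C_1K\sqrt y/\eta.$$
The constants $C_1,K,R\ge3$ are chosen in this order, and $y_*$ is chosen last. Constants $C$ depend only on $\gamma$, the guards, $h$ and, once it is fixed, $C_1$. We use (10) and (11) throughout.

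*1) The set of conflicts.* Let
$$Z=\{\theta:D_\alpha(\theta)\le2\rho\text{ and }D_\beta(\theta)\le2\rho\text{ for some }\alpha\ne\beta\}.$$
For $\alpha\neq\beta$, we claim that
$$\operatorname{vol}_{d-2}\{\theta\in\Sigma_\alpha:D_\beta(\theta)\le6\rho\}\le C\rho^2.\tag{14}$$
If $\alpha$ and $\beta$ are disjoint, this is (11). Otherwise write $\alpha=\{i,j\}$ and $\beta=\{i,l\}$, and suppose $\theta-Ae\in\Sigma_\beta$ with $|e|\le6\rho$. Modulo one, $(Ae)_i$ lies in the finite set $C_i-C_i$. So it takes at most $C(1+\rho/\sqrt y)$ values. Moreover,
$$(Ae)_l=(\gamma_l/\gamma_i)(Ae)_i+O(\rho\sqrt y).$$
Thus $\theta_l$ lies in a set of length at most $C(1+\rho/\sqrt y)\rho\sqrt y$. Since $\rho\ge\sqrt y$, this proves (14).

Let $D_*$ be the distance to $Z$ in the norm
$$|v|_*=\min_{e\in\mathbb R^2}\big(|e|+|v-Ae|/y\big).$$
Suppose $D_*(\theta)\le t$, where $\rho\le t\le R\rho$. Then $\theta=\theta'+Ae+v$ with $\theta'\in Z$, $|e|\le t$ and $|v|\le ty$. For small $y$, (11) shows that two of the functions $D_\alpha$ are at most $3\rho$ at $\theta'+v$. Hence $\theta=\theta''+Ae'$, where $|e'|\le4t$ and $\theta''$ lies in one of the sets in (14). The map $(\theta'',e')\mapsto\theta''+Ae'$ has Jacobian $|\det A^\alpha|\le C$. Therefore
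$$\operatorname{vol}\{D_*\le t\}\le C\rho^2t^2\qquad(\rho\le t\le R\rho).$$

Put $\xi=\min(1,\log_+(D_*/\rho)/\log R)$, with $\xi=1$ if $Z$ is empty. The columns of $A'$ have $*$-norm at most $1+\Lambda\sqrt y\le2$. Summing over dyadic values of $t$ gives
$$\|\nabla_{A'}\xi\|\le\frac{C\rho}{\sqrt{\log R}},\qquad\operatorname{vol}\{\xi<1\}\le CR^2\rho^4.\tag{15}$$

*2) Corrected translations.* Let $\chi_\alpha=\min(1,(2-D_\alpha/\rho)_+)$. For $v\in\mathbb R^d$, let $v_\alpha$ denote its two coordinates in $\alpha$, and define
$$b_v=\sum_\alpha\chi_\alpha\,(A^\alpha)^{-1}v_\alpha,\qquad\psi_v(\theta)=\theta+v-Ab_v(\theta).$$
For $|v|\le\delta$, (10) and (11) give
$$|b_v|\le\frac{C\eta\rho}{C_1},\qquad|\nabla_Ab_v|\le\frac{C\eta}{C_1},\qquad|\nabla b_v|\le\frac C{\sqrt y},\qquad|\psi_v(\theta)-\theta|\le C\delta.\tag{16}$$

Take $C_1$ large. On $\mathbb R^d$, the map $\psi_v$ sends each plane $\theta+A\mathbb R^2$ to its translate by $v$. In the coordinates given by $A$, it is the identity minus a contraction. So $\psi_v$ induces a Lipschitz bijection of $\mathbb T^d$. Its Jacobian is
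$$\det(I_2-\nabla_Ab_v)=1+O(\eta/C_1),\tag{17}$$
and it equals one outside a set of volume $C\rho^2$.

If $\theta\notin Z\cup\Sigma$, the segment from $\theta$ to $\psi_v(\theta)$ avoids each $\Sigma_\alpha$. There are two cases.

- If $D_\alpha(\theta)\le\rho$, then $\chi_\alpha(\theta)=1$ and all other cutoffs vanish at $\theta$. The $\alpha$-coordinates are then constant along the segment.
- If $D_\alpha(\theta)>\rho$, then by (11) and (16), $D_\alpha$ changes by at most $C\rho/C_1<\rho$ along the segment.

We may therefore define $u_v(\theta)$ as $u(\psi_v(\theta))$ transported back along this segment. Off $Z$, this section is locally Lipschitz in $\theta$ and smooth in $v$. By the first case, it vanishes near $\Sigma$, uniformly in $v$. The chain rule gives
$$\nabla_Au_v=\big((\nabla_Au)\circ\psi_v\big)(I_2-\nabla_Ab_v),$$
with transport understood. By (16) and (17), we can now fix $C_1$ so that
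$$\|\xi\nabla_Au_v\|\le(1+\eta/2)\|\nabla_Au\|.\tag{18}$$

*3) Derivatives in all directions.* Let $\bar u=\int\varphi_\delta(v)u_v\,dv$, where $\varphi_\delta$ is a standard mollifier. For a unit vector $\ell\in\mathbb R^d$, compare the derivatives of $\psi_v(\theta)$ in $\theta$ and in $v$. This gives
$$\partial_\ell u_v=\ell\cdot\frac{\partial u_v}{\partial v}+\big((\nabla_Au)\circ\psi_v\big)(b_\ell-\partial_\ell b_v).$$
Integrate the first term by parts in $v$, using $|u_v|\le1$. In the second term, $|b_\ell|+|\partial_\ell b_v|\le C/\sqrt y$. Hence
$$\|\xi\partial_\ell\bar u\|\le C/\delta+Cy^{-1/2}\|\nabla_Au\|.$$

Combine this with (15), (18) and $\|A'-A\|\le\Lambda y^{3/2}$. For small $y$ we have $C\Lambda y\le\eta/2$, so
$$\|\nabla_{A'}(\xi\bar u)\|\le(1+\eta)\|\nabla_Au\|+\frac{C\Lambda\sqrt y}K+\frac{C\rho}{\sqrt{\log R}}.\tag{19}$$

*4) The penalty and the choice of constants.* Off $Z$, we have $h\cdot u_v=(h\cdot u)\circ\psi_v+O(\delta)$. Changing variables, and using (15) and (17), gives
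$$|p(\xi\bar u)-p(u)|\le C(\delta+\eta\rho^2+R^2\rho^4)\le CR^2K^4y/\eta.\tag{20}$$
The last step uses $\eta^3\ge y$.

The section $\xi\bar u$, extended by zero on $Z$, is Lipschitz, is bounded by one and vanishes near $\Sigma$. We may use it in (5). Applying (19) and (20), and taking the infimum over $u$, we obtain
$$\mu(A')\le(1+\eta)\mu(A)+C\Big(\frac\Lambda K+\frac K{\sqrt{\log R}}+R^2K^4\sqrt y\Big)\frac{\sqrt y}\eta.$$
Choose $K$, then $R$, then $y_*$, so that the coefficient of $\sqrt y/\eta$ is at most $\kappa$. ∎
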